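\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\I}{\mathbf I}
\newcommand{\V}{\mathbf V}
\newcommand{\se}{\mathrm{se}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{Uniform normal approximation for quasi-likelihood estimators in
discretely observed linear birth-and-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The rates of a linear birth-and-death process can be estimated from censuses
by Gaussian quasi-likelihood. Davison, Hautphenne and Kraus obtained normal
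limits for one supercritical population counted at equal intervals, and for a
growing number of replicates. We prove a Berry--Esseen bound for the
studentised estimators that is uniform in the number of trajectories, their
initial sizes, their irregular census schedules, and the rates, including at
and near criticality. If the schedules have comparable lengths, or the process
is non-critical, the error is of order $n^{-1/2}$ up to a logarithmic factor,
where $n$ counts the transitions that start from a living population. We show
that the exponent is optimal, that no estimator is consistent unless
$n\to\infty$, and that the normal approximation can fail for critical
processes with very unequal schedules.
\end{abstract}

\section{Introduction}

Census data on biological populations come in many shapes: one long series,
many short ones, or a mixture, for populations that may be growing, stable or
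declining. When a linear birth-and-death process with rates $\lambda$ and
$\mu$ is fitted to them, confidence intervals are usually justified by a limit
theorem tailored to one of these situations. It is more useful to have one
error bound that holds across all of them.

Likelihood theory for this model was developed by Keiding \cite{keiding}.
Equally spaced counts form a Galton--Watson (GW) process, whose offspring
variance was estimated in the supercritical case by Heyde \cite{heyde} and
Dion \cite{dion}. Increasing numbers of ancestors are treated in
\cite{yanev,duby,dionyanev}; in the critical and subcritical cases the normal
limits for the variance estimator restrict the relative growth of the numbers
of ancestors and generations. The closest work is that of Davison, Hautphenne
and Kraus \cite{dhk}. Their Theorem~1 gives asymptotic normality of the GW
estimators of $\lambda$ and $\mu$ for one equally spaced supercritical
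trajectory. Their Theorem~3 treats the Gaussian quasi-likelihood estimators,
which extend the GW estimators to unequal spacing, as the number of replicates
increases. Neither gives a rate. Long and Kimmel \cite{long} prove consistency
of a simplified growth-rate estimator when all counts tend to infinity, and
Hautphenne and Horton \cite{hh} study continuously observed subcritical
processes conditioned on survival. Berry--Esseen bounds are known for
estimators of a supercritical offspring mean \cite{fs2,dfg}. General bounds
for martingales \cite{bolthausen,fs1} need the total conditional variance to
be close to a constant, whereas here it may remain random in the limit.

Section~2 defines the estimators. In Section~3 we bound the error of their
normal approximation uniformly over designs, and deduce quantitative versions
of both theorems of \cite{dhk}. The bound also covers a single irregularly
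observed trajectory, critical and subcritical populations followed to
extinction, and arbitrary relative growth of the initial size and the number
of censuses. Section~4 shows that it is sharp in several respects. The longer
arguments are collected in Appendix~A.

\section{Sampling designs and quasi-likelihood}

A linear birth-and-death process (LBDP) jumps from $k$ to $k+1$ at rate
$k\lambda$ and to $k-1$ at rate $k\mu$. Put $\xi=\lambda+\mu$,
$\omega=\lambda-\mu$ and $\vc\theta=(\xi,\omega)^\top$, and write $p_k(t;a)$
for the probability of moving from $a$ to $k$ in time $t$. Different ancestors
found independent families. One family is alive at time $t$ with probability
\begin{equation}\label{surv}
1-\alpha(t)=\Big(1+\mu\int_0^te^{-\omega s}\,ds\Big)^{-1},
\end{equation}
and its size is then geometrically distributed.

A \emph{design} specifies $M\ge1$ independent trajectories $Z_i$, their
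initial sizes $Z_i(0)\ge1$, and census times $0=t_{i,0}<\dots<t_{i,N_i}$ with
$N_i\ge1$. Throughout, all gaps between censuses lie in a fixed interval
$[\tau_-,\tau_+]\subset(0,\infty)$, and $(\lambda,\mu)$ lies in a fixed
compact set $\Theta_0\subset(0,\infty)^2$.

Order the transitions $r=(i,j)$, $1\le j\le N_i$, lexicographically, let
$(\mathcal F_r)$ be the filtration they generate, and put
\[
a_r=Z_i(t_{i,j-1}),\qquad k_r=Z_i(t_{i,j}),\qquad \tau_r=t_{i,j}-t_{i,j-1}.
\]
Call $r$ \emph{active} if $a_r\ge1$. Sums over transitions include only the
active ones. Let $n_i$ be the number of active transitions of trajectory $i$,
let $B_i$ be the sum of their starting counts $a_r$, and set
\[
n=\sum_in_i,\qquad n^*=\max_in_i,\qquad B=\sum_iB_i .
\]
These quantities are observed, and $B\ge n\ge M$.

Given $a_r$, the count $k_r$ has mean $a_rm_r$ and variance $a_r\sigma_r^2$,
where $m_r=e^{\omega\tau_r}$, $\sigma_r^2=\xi\nu_r$ and
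$\nu_r=m_r(m_r-1)/\omega$, with $\nu_r=\tau_r$ at $\omega=0$. Up to a
constant, the quasi-log-likelihood of \cite{dhk} is
\begin{equation}\label{ql}
\ell(\vc\theta)=-\frac12\sum_r\Big\{\log(\xi\nu_r)
+\frac{(k_r-a_rm_r)^2}{a_r\xi\nu_r}\Big\}.
\end{equation}
Fix $\Omega>\max_{\Theta_0}|\omega|$, and let $\hat{\vc\theta}$ be any
maximiser over $\xi>0$, $|\omega|\le\Omega$. Section~4 explains why $\Omega$
and $\tau_+$, which are absent from \cite{dhk}, are needed.

Write $\eps_r=(k_r-a_rm_r)/(\sigma_ra_r^{1/2})$,
$g_r=\partial\log\nu_r/\partial\omega$, $b_r=\tau_rm_r/\sigma_r$,
$\vc\gamma_r=(1/\xi,g_r)^\top$ and $\vc e=(0,1)^\top$. The score is the sum
$\vc S=\sum_r\vc\psi_r$ of the martingale differences
\[
\vc\psi_r=\tfrac12(\eps_r^2-1)\vc\gamma_r+b_ra_r^{1/2}\eps_r\vc e .
\]
Let $\kappa_{3,r}$ and $\kappa_{4,r}$ be the standardised cumulants of the
size of one family at time $\tau_r$. The conditional information and the
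conditional covariance of $\vc\psi_r$ are
\begin{align}
\I_r&=\tfrac12\vc\gamma_r\vc\gamma_r^\top+a_rb_r^2\vc e\vc e^\top,\nonumber\\
\V_r&=\I_r+\frac{\kappa_{4,r}}{4a_r}\vc\gamma_r\vc\gamma_r^\top
+\frac{b_r\kappa_{3,r}}2(\vc\gamma_r\vc e^\top+\vc e\vc\gamma_r^\top).
\label{Vr}
\end{align}
Put $\I=\sum_r\I_r$ and $\V=\sum_r\V_r$. For a fixed $\vc v=(1,v)^\top$ define
\[
\se^2=\vc v^\top\I^{-1}\V\I^{-1}\vc v,\qquad
\hat T=\vc v^\top(\hat{\vc\theta}-\vc\theta)/\widehat{\se},
\]
where $\widehat{\se}$ is evaluated at $\hat{\vc\theta}$. The choices $v=1$ and
$v=-1$ give the studentised estimators of $\lambda$ and $\mu$. We set
$\hat T=0$ if there is no maximiser or a fitted rate is not positive.

The letters $c$ and $C$ denote positive constants depending only on
$\Theta_0$, $\tau_\pm$, $\Omega$ and $v$, and $x\asymp y$ means
$cy\le x\le Cy$. The conditional covariance matrix of $(\eps_r^2-1,\eps_r)$
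has determinant $2(1-a_r^{-1})+a_r^{-1}(2+\kappa_{4,r}-\kappa_{3,r}^2)$. This
is at least $c$, by compactness and because a family size takes more than two
values. Hence $\I_r\asymp\V_r\asymp\mathrm{diag}(1,a_r)$ as quadratic forms,
and
\begin{equation}\label{ell}
\I\asymp\V\asymp\mathrm{diag}(n,B),\qquad \se^2\asymp1/n .
\end{equation}

We shall also use the local limit theorem \cite[Chapter~VII]{petrov}. If $m$
and $\sigma^2$ are the mean and variance of one family at time $\tau$, and
$\phi$ is the standard normal density, then
\begin{equation}\label{llt}
\sup_k\Big|\sigma a^{1/2}p_k(\tau;a)
-\phi\Big(\frac{k-am}{\sigma a^{1/2}}\Big)\Big|\to0,\qquad a\to\infty .
\end{equation}
Its Fourier proof is uniform over compact sets of positive rates and gaps,
since third moments are bounded and $p_0(\tau;1)$, $p_1(\tau;1)$ are bounded
below.

\section{Normal approximation}

Our main result bounds the distance from the standard normal distribution
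function $\Phi$ in terms of an observable index. It and the next theorem are
proved in Appendix~A.

\begin{theorem}\label{main}
There is an absolute constant $A$ such that, with
\[
\rho=\{\log(3n)\}^A\Big(\frac1{n^{1/2}}+\frac{n^{1/2}n^*}{B}\Big),
\]
for every design, every $(\lambda,\mu)\in\Theta_0$ and every $\delta>0$,
\[
\sup_x|\pr(\hat T\le x)-\Phi(x)|\le C\delta+\pr(\rho>\delta).
\]
More generally, for every event $\mathcal A$,
\begin{equation}\label{cond}
\sup_x|\pr(\hat T\le x,\mathcal A)-\Phi(x)\pr(\mathcal A)|
\le C\delta+\pr(\mathcal A,\rho>\delta)+\pr(\mathcal A^c,\rho<2\delta).
\end{equation}
Moreover, for $K_0\ge2$ and outside an event of probability at most $C/K_0$,
the inequality $n\ge K_0$ implies
\begin{equation}\label{rates}
n^{1/2}|\hat\xi-\xi|+B^{1/2}|\hat\omega-\omega|\le C\{\log(3n)\}^A .
\end{equation}
\end{theorem}

The second term of $\rho$ matters only if the process is nearly critical and
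the schedules have very different lengths.

\begin{theorem}\label{bal}
Fix $D_0\ge1$ and suppose that either
\[
\text{\rm(a)}\quad\max_iN_i\le D_0\min_iN_i,\qquad\text{or}\qquad
\text{\rm(b)}\quad|\lambda-\mu|\ge1/D_0 .
\]
Then, for every $K_0\ge2$,
\[
\sup_x|\pr(\hat T\le x)-\Phi(x)|
\le C\frac{(\log K_0)^{A'}}{K_0^{1/2}}+\pr(n<K_0),
\]
where $A'$ is an absolute constant and $C$ may also depend on $D_0$.
\end{theorem}

With equal gaps, the only stationary point of \eqref{ql} is the GW estimator
\cite[Lemma~3]{dhk}. The proofs work on an event where $|\hat\omega|<\Omega$,
so both theorems also hold for the unrestricted GW estimators.

Since $n\ge M$, Theorem~\ref{bal} gives an error of at most
$C(\log M)^{A'}M^{-1/2}$ for $M\ge2$ replicates, whose initial sizes and
census times may differ and may change with $M$. For identically distributed
replicates, $\I/M$ and $\V/M$ converge, and varying $v$ yields the joint
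normal limit of \cite[Theorem~3]{dhk}.

Condition (a) always holds when $M=1$. If that trajectory has $N\ge K_0$
transitions and starts from $Z_0$ individuals, then
$\pr(n<K_0)\le(1-e^{-\mu\tau_+K_0})^{Z_0}$. Thus $\hat T$ is asymptotically
standard normal whenever $N\to\infty$ and $Z_0\to\infty$, at any relative
speeds and uniformly over $\Theta_0$. In the supercritical case $Z_0$ need not
grow.

\begin{corollary}\label{cor}
Fix $\lambda>\mu>0$, let $M=1$, and let $\mathcal A$ be the event that the
population never dies out. For all $N\ge2$, uniformly in $Z_0$ and the census
times,
\[
\sup_x|\pr(\hat T\le x\mid\mathcal A)-\Phi(x)|
\le C_{\lambda,\mu}(\log N)^{A'}N^{-1/2}.
\]
\end{corollary}

\begin{proof}
We have $\pr(\mathcal A)\ge1-\mu/\lambda$, and $n=N$ on $\mathcal A$. Take
$\delta=C(\log N)^{A'}N^{-1/2}$ in \eqref{cond}. By \eqref{rhob} below,
$\pr(\mathcal A,\rho>\delta)\le C/N$. If $\rho<2\delta$, then
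$n>1/(4\delta^2)$. By \eqref{surv}, the probability of being alive at time $t$
and dying out later is
$(\mu/\lambda)^{Z_0}-\alpha(t)^{Z_0}\le C_{\lambda,\mu}e^{-\omega t}$, so
$\pr(\mathcal A^c,\rho<2\delta)\le C_{\lambda,\mu}\delta$.
\end{proof}

In this setting Lemma~\ref{mom} shows that $H=\sum_r1/a_r$ is at most a power
of $\log N$ with probability tending to one, and $B\ge N^2/H$ by the
Cauchy--Schwarz inequality. Hence $N\se^2\to2\xi^2$ and
$N^{1/2}(\hat\omega-\omega)\to0$ in probability on $\mathcal A$. So
$N^{1/2}(\hat\lambda-\lambda)$ and $N^{1/2}(\hat\mu-\mu)$ converge jointly to
one $\mathcal N(0,\xi^2/2)$ variable. For equal gaps and $\mu>0$ this is
\cite[Theorem~1]{dhk}.

\section{Sharpness}

We first show that the condition $n\to\infty$ cannot be weakened by using a
different estimator.

\begin{proposition}
Consider a sequence of designs along which $n$ does not tend to infinity in
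probability under $(\xi,\omega)$. For every $\xi'\ne\xi$ close enough to
$\xi$, no estimator is consistent at both $(\xi,\omega)$ and $(\xi',\omega)$.
\end{proposition}

\begin{proof}
Along a subsequence, $\pr(n\le K)\ge p>0$ for some fixed $K$. As
$\xi'\to\xi$, the total variation distance between the two transition laws
tends to zero uniformly in $a$ and $\tau$. For large $a$ this follows from
\eqref{llt} and Chebyshev's inequality, and for bounded $a$ from continuity.
Once the distance is below $p/(2K)$, coupling the first $K$ active transitions
makes the two data sets identical with probability at least $p/2$.
\end{proof}

Next, the exponent $1/2$ is optimal for every value of the rates.

\begin{proposition}
Let $M=1$, with $N\ge2$ equal gaps, and let $Z_0\to\infty$. Then
$\pr(n=N)\to1$ and $\liminf\pr(\hat T\le0)\ge1/2+cN^{-1/2}$.
\end{proposition}

\begin{proof}
For equal gaps the fitted offspring mean and variance are
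\begin{equation}\label{gw}
\hat m=B^{-1}\sum_rk_r,\qquad
n\hat\sigma^2=\sigma^2\sum_r\eps_r^2-B(\hat m-m)^2 .
\end{equation}
The ratios $a_r/Z_0$ tend to positive constants, and the $\eps_r$ converge
jointly to independent standard normal variables. So $\hat\omega\to\omega$,
and $N\hat\xi/\xi$ converges in law to $\chi^2_{N-1}$. This law has median
below $N-1$ and gives mass at least $cN^{-1/2}$ to $(N-1,N)$.
\end{proof}

The second term of $\rho$ cannot be omitted either. The next example exploits
the non-normal behaviour of $\hat m$ at criticality, which goes back to
\cite{yanev}.

\begin{proposition}\label{cex}
Let $\lambda=\mu=1$, and let all gaps and initial sizes equal one. Observe
$J^2$ trajectories with $N_i=1$ and $J$ trajectories with $N_i=J^2$. For
$v=\pm1$ and $J\to\infty$, both $J\vc v^\top(\hat{\vc\theta}-\vc\theta)$ and
$\hat T$ converge in law to variables with strictly positive mean.
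\end{proposition}

\begin{proof}
Here $m=1$ and $\sigma^2=2$. By \eqref{surv}, the long trajectories have
$O(J\log J)$ active transitions in expectation, so they contribute $o_p(J)$ to
the martingale $\sum(\eps_r^2-1)$. With probability tending to one they all
die out while observed, and then they contribute $-J$ to $\sum(k_r-a_r)$.
Their total progeny is distributed as the time at which a centred random walk
with step variance $2$ first hits $-J$ \cite{dwass}. Divided by $J^2$, it
converges in law to a Brownian passage time $Y\in(0,\infty)$. Applying the
central limit theorem to the short trajectories in \eqref{gw} gives
\[
J(\hat\sigma^2-2,\ \hat m-1)\xrightarrow{d}\Big(X_1,\ \frac{X_2-1}{1+Y}\Big),
\]
where $(X_1,X_2)$ is centred Gaussian and independent of $Y$. Since
$\hat\omega=\log\hat m$ and
$\hat\xi=\hat\sigma^2\log\hat m/\{\hat m(\hat m-1)\}$, the limit of
$J\vc v^\top(\hat{\vc\theta}-\vc\theta)$ is $X_1+(v-3)(X_2-1)/(1+Y)$. Its mean
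given $Y$ is $(3-v)/(1+Y)>0$. Jointly with this, $\I/J^2$ and $\V/J^2$
converge to functions of $Y$. So does $J\widehat{\se}$, whose limit is bounded
above and below by \eqref{ell}.
\end{proof}

Concatenating these designs for rapidly increasing $J$ gives a single sequence
of replicates with the same limits along a subsequence. Thus some restriction
on the $N_i$ is needed in \cite[Theorem~3]{dhk}, whose proof treats
identically distributed replicates.

Finally we justify $\tau_+$ and $\Omega$, taking $Z_i(0)=N_i=1$. If
$\omega<0$ and the gaps grow so fast that $\sum_ie^{\omega t_{i,1}}<1/2$, then
all final counts vanish with probability at least $1/2$, whatever $\xi$ is, so
no estimator is consistent. Suppose instead that all gaps equal $1$ except one
that equals $2$, and that the exceptional trajectory is found extinct. This
has probability $\alpha(2)>0$ for every $M$. Let $\omega\to-\infty$ in
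\eqref{ql} with $\xi=|\omega|e^{|\omega|}$. The exceptional term is asymptotic
to $|\omega|/2$ and the others converge, so $\ell$ has no unrestricted
maximum.

\appendix
\section{Proofs of the theorems}

After linearising the estimator we estimate a characteristic function by a
Lindeberg-type telescoping sum, as is customary for martingales
\cite{bolthausen}. The obstacle is that the normalisation depends on the
future of the process; Lemma~\ref{fam} removes it by using the
exchangeability of families. To pass to distribution functions we condition on
alternate censuses, a device in the spirit of G\"otze and Hipp \cite{gh}.

Fix an integer $K\ge1$ and let $E_K=\{K/2\le n\le2K\}$. We may assume
$M\le2K$, as otherwise $E_K$ is empty. We may also replace $N_i$ by
$\min(N_i,2K+1)$, which changes neither $E_K$ nor the active data on it, and
preserves condition (a). We write $X\lesssim Y$ for
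$|X|\le C\{\log(3K)\}^{A_0}Y$, where $A_0$ is absolute and does not depend on
$A$. A statement holds \emph{with high probability} (whp) if it holds on $E_K$
outside an event of probability at most $C/K$; in proving one we may take $K$
large. The first $2K$ active transitions are called \emph{early}. This is a
predictable property, and on $E_K$ every active transition is early.
Subscripts $<r$ and $\le r$ denote partial sums.

\subsection*{Moment bounds and linearisation}

\begin{lemma}\label{mom}
Fix finitely many smooth functions $f(\tau,\omega')$, which may depend
smoothly on $\vc\theta$. There is a random variable $L\ge1$, with
$\E L^8\lesssim1$ and $L\lesssim1$ whp, that bounds each of
\[
H_i=\sum_{r=(i,j)}\frac1{a_r},\qquad
|\omega|\,\#\{j:1\le a_{(i,j)}\le K^2\},\qquad|\eps_r|,
\]
\[
n_{\le r}^{-1/2}\Big|\sum_{s\le r}f(\tau_s,\omega')(\eps_s^2-1)\Big|,\qquad
B_{\le r}^{-1/2}\Big|\sum_{s\le r}f(\tau_s,\omega')a_s^{1/2}\eps_s\Big|,
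\]
for all $i$, all early $r$ and all $|\omega'|\le\Omega$.
\end{lemma}

\begin{proof}
Let $p=\lceil8+\log K\rceil$. By Markov's inequality it suffices to obtain
$\|L\|_p\lesssim1$. Taking a maximum over $CK^2$ variables increases a bound
on $L^p$ norms by only a constant factor.

The jump chain of the LBDP is a simple random walk absorbed at zero. With
$s=\min(\lambda,\mu)/\max(\lambda,\mu)$, the gambler's ruin formula shows that
it never returns to its starting point $k$ with probability
$|\omega|/\{\xi(1-s^k)\}$, read as $1/(2k)$ if $\omega=0$. So from any initial
state the expected time spent at $k\ge1$ is at most
$\min\{C,1/(k|\omega|)\}$. Also
$\pr\{1\le Z(t)\le Ca\mid Z(0)=a\}\ge c$ for $t\le\tau_-$ and $a\ge1$.
Applying this after each census gives
\[
\E H_i\le C\,\E\int_0^{(2K+1)\tau_+}\frac{\one\{Z_i(t)\ge1\}}{Z_i(t)}\,dt
\le C\sum_{k\le K}\frac1k+C\le C\log(3K).
\]
Likewise the second quantity has mean at most $C\sum_{k\le CK^2}1/k$. The same
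bounds hold for the conditional means of the sums from any census onwards.
Expanding the $p$th power over ordered indices and conditioning successively
(Kac's moment argument) bounds both $p$th moments by $p!\{C\log(3K)\}^p$.

For martingale differences $d_s$, the Rosenthal--Burkholder inequality
\cite{hitczenko} states that
\[
\Big\|\max_r\Big|\sum_{s\le r}d_s\Big|\Big\|_p\le
Cp\Big\|\Big\{\sum_s\E(d_s^2\mid\mathcal F_{s-1})\Big\}^{1/2}\Big\|_p
+Cp\Big(\sum_s\E|d_s|^p\Big)^{1/p}.
\]
Family sizes have geometric tails, so it bounds the conditional $L^p$ and
$L^{2p}$ norms of $\eps_r$ by $Cp^2$. For the last quantity, split the early
transitions into at most $2K$ consecutive blocks on which
$h=\lfloor\log_2B_{\le s}\rfloor$ is constant. Both $h$ and the number of the
current block are predictable, and $\sum2^{-h}a_s\le2$ within a block. Hence
the largest partial sum of $2^{-h/2}fa_s^{1/2}\eps_s$ within a given block has
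$L^p$ norm at most $Cp^3$. Maximising over blocks and summing the geometric
series in $2^{h/2}$ gives the bound for fixed $\omega'$. The fourth quantity
is treated in the same way, with $n_{\le s}$ in place of $B_{\le s}$.
Uniformity in $\omega'$ follows from
$\sup|F|\le|F(-\Omega)|+\int_{-\Omega}^\Omega|F'|$ and Minkowski's inequality.
\end{proof}

Put $\vc u=\I^{-1}\vc v/\se$ and $T=\vc u^\top\vc S$.

\begin{lemma}\label{lin}
With high probability, $\hat{\vc\theta}$ exists, $|\hat\omega|<\Omega$,
\[
n^{1/2}|\hat\xi-\xi|+B^{1/2}|\hat\omega-\omega|\lesssim1,\qquad
\hat T-T\lesssim K^{-1/2}.
\]
\end{lemma}

\begin{proof}
Work on $E_K$ with $L\lesssim1$. Primes denote evaluation at a trial value
$\vc\theta'$, and $\Delta=\omega'-\omega$. By Lemma~\ref{mom},
\begin{equation}\label{Q}
Q(\omega'):=\sum_r\frac{(k_r-a_rm_r')^2}{a_r\nu_r'}
=\xi\sum_r\frac{\nu_r}{\nu_r'}+\sum_r\frac{a_r(m_r-m_r')^2}{\nu_r'}+R(\omega'),
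\end{equation}
where $R(\omega')\lesssim n^{1/2}+|\Delta|B^{1/2}$. The last sum is of exact
order $B\Delta^2$, so $Q\ge cn$. Thus a maximiser exists,
$\hat\xi=Q(\hat\omega)/n$, and $\hat\omega$ minimises $Q\bar\nu$, where
$\bar\nu(\omega')$ is the geometric mean of the $\nu_r'$. The
arithmetic--geometric mean inequality gives
$\bar\nu(\omega')\sum\nu_r/\nu_r'\ge n\bar\nu(\omega)$. Comparing $\hat\omega$
with $\omega$ therefore yields
$B\hat\Delta^2\lesssim n^{1/2}+|\hat\Delta|B^{1/2}$, whence
$B\hat\Delta^2\lesssim n^{1/2}$, and \eqref{Q} gives
$\hat\xi-\xi\lesssim n^{-1/4}$. With
$\mathbf D=\mathrm{diag}(n^{1/2},B^{1/2})$ and
$z(\vc\theta')=|\mathbf D(\vc\theta'-\vc\theta)|$, we have shown that
$z(\hat{\vc\theta})\lesssim n^{1/4}$. In particular $\hat{\vc\theta}$ is a
stationary point with positive rates.

Put $\varrho_r=\sigma_r^2/(\xi'\nu_r')$ and $d_r=(m_r-m_r')/\sigma_r$. Up to a
constant, $-2\ell(\vc\theta')$ equals
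\[
\sum_r(\varrho_r-\log\varrho_r)+\sum_ra_r\varrho_rd_r^2
+\sum_r\varrho_r(\eps_r^2-1)+2\sum_r\varrho_rd_ra_r^{1/2}\eps_r .
\]
At $\vc\theta$ the first two sums have total Hessian $2\I$. Use
$|d_r|\le C|\Delta|$, and apply Lemma~\ref{mom} to the derivatives of the last
two sums. With $h=|\vc\theta'-\vc\theta|$ small, the $\xi\xi$, $\xi\omega$ and
$\omega\omega$ entries of $\nabla^2\ell(\vc\theta')+\I$ are then,
respectively,
\[
\lesssim nh+B\Delta^2+n^{1/2}+|\Delta|B^{1/2},\qquad
\lesssim nh+B|\Delta|+B^{1/2},\qquad \lesssim Bh+B^{1/2}.
\]
So
$\mathbf D^{-1}\{\nabla^2\ell(\vc\theta')+\I\}\mathbf D^{-1}
\lesssim\{1+z(\vc\theta')\}n^{-1/2}$ on the segment from $\vc\theta$ to
$\hat{\vc\theta}$. Integrate the Hessian along this segment, and use
\eqref{ell} and $\mathbf D^{-1}\vc S\lesssim1$. This gives first
$z(\hat{\vc\theta})\lesssim1$ and then
$\mathbf D(\hat{\vc\theta}-\vc\theta-\I^{-1}\vc S)\lesssim n^{-1/2}$. Finally,
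$\mathbf D^{-1}\I\mathbf D^{-1}$ and $\mathbf D^{-1}\V\mathbf D^{-1}$ are
$C$-Lipschitz in the parameter, so $\widehat{\se}/\se-1\lesssim n^{-1/2}$.
\end{proof}

\subsection*{Dependence of the normalisation on the future}

Write $\I=\I^\circ+B'\vc e\vc e^\top$ and $\V=\V^\circ+B'\vc e\vc e^\top$,
where $B'=\sum a_rb_r^2$. We call
\[
q=(n^*,\vc\eta,\vc\beta),\qquad\vc\eta=(n,\I^\circ,\V^\circ),\qquad
\vc\beta=(B,B'),
\]
the \emph{totals}, and now regard them as free variables. On $E_K$ they lie in
the convex set $\mathcal D$ defined by $K/2\le n\le2K$, $B\ge n$,
$B'\asymp B$, $|\vc\eta|\le CK$ and the matrix inequalities in \eqref{ell}.

On $\mathcal D$ the vector $\vc z=(\vc\eta/K,K/B,B'/B)$ is bounded. The matrix
$\mathrm{diag}(1/K,1/B)\I$ is polynomial in $\vc z$ and has determinant at
least $c$. By Cramer's rule,
$\I^{-1}\vc v=(R_1(\vc z)/K,R_2(\vc z)/B)^\top$, where $R_1$ and $R_2$ are
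polynomials divided by this determinant. Then $K\se^2$ is also a smooth
function of $\vc z$, and it is at least $c$. Therefore
\begin{equation}\label{u}
u_1=K^{-1/2}U_1(\vc z),\qquad u_2=K^{1/2}B^{-1}U_2(\vc z),
\end{equation}
where, after multiplication by a cut-off equal to one on $\mathcal D$, $U_1$
and $U_2$ are fixed smooth functions of compact support. We use \eqref{u} to
define $\vc u$ outside $\mathcal D$.

Say that a function $f$ of the totals has \emph{size} $s$ on a subset of the
cone $\{B'\asymp B\}$ if, on that subset,
\[
|\nabla_{\vc\eta}^{\,l}\nabla_{\vc\beta}^{\,l'}f|\le Cs\,K^{-l}B^{-l'},
\qquad 0\le l+l'\le2 .
\]
No regularity in $n^*$ is required. Sizes multiply. If $f$ is real and has
size $s$, then $e^{\ii f}$ has size $(1+s)^2$ and $e^{\ii f}-1-\ii f$ has size
$s^2$.

Fix an early transition $r=(i,j)$, and condition on the $\sigma$-field
$\mathcal G_r$ generated by $\mathcal F_{r-1}$ and the trajectories after the
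$i$th. The \emph{reduced} totals omit from $\V^\circ$ the terms in $1/a_s$ of
\eqref{Vr} for the later transitions $s$ of trajectory $i$. Let $q(k)$ be the
reduced totals when that trajectory is continued from $k$ individuals at time
$t_{i,j}$. Suppose that the $k$ families keep $\Lambda$ further transitions
active and contribute $\vc\beta^+$ to $\vc\beta$. Then
\[
q(k)=\big(\max(n^*_{-i},j+\Lambda),\ \vc\eta^-+\vc\eta^+(\Lambda),\
\vc\beta^-+\vc\beta^+\big).
\]
Here $n^*_{-i}=\max_{i'\ne i}n_{i'}$, $\vc\eta^-$ and $\vc\beta^-$ are
$\mathcal G_r$-measurable, and $\vc\eta^+$ is a deterministic function with
$|\vc\eta^+(\Lambda)|\le C\Lambda$. Write $B^\pm$ for the first coordinate of
$\vc\beta^\pm$, and note that $B^-\ge\max(B_{\le r},\sum_{i'\ne i}B_{i'})$.
For the actual data put
\[
\pi_i=\min\Big\{1,\ \frac{n_i}K+\one(n_i>n^*_{-i})+\frac{B_i}{B-B_i}\Big\},
\qquad\bar\pi_r=\E(\pi_i\mid\mathcal G_r),
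\]
with $\pi_1=1$ if $M=1$. Sum over the trajectories that contain an early
transition. The three terms, each capped at one, contribute at most $3$, $1$
and $2$, so
\begin{equation}\label{pi}
\sum_i\pi_i\le6 .
\end{equation}

\begin{lemma}\label{fam}
Let $f$ have size one on $\mathcal R_r=\{n^*\ge j,\ B\ge B_{\le r}\}$, and put
$F(k)=\E[f\{q(k)\}\mid\mathcal G_r]$ and $k_0=\lceil a_rm_r\rceil$. There is a
number $d$ with $|d|\le C\bar\pi_r/a_r$ such that, for all $k\ge0$,
\[
|F(k)-F(k_0)|\le C\bar\pi_r\frac{|k-k_0|}{a_r},\qquad
|F(k)-F(k_0)-d(k-k_0)|\le C\bar\pi_r\frac{(k-k_0)^2}{a_r^2}.
\]
\end{lemma}

\begin{proof}
For $k$ families let
$\pi=\min\{1,\Lambda/K+\one(j+\Lambda>n^*_{-i})+B^+/B^-\}$, and let
$\vartheta(k)$ be its conditional mean. The value of $f$ for any subcollection
of the families differs from $f\{q(0)\}$ by at most $C\pi$. We claim that
\begin{equation}\label{diff}
k|F(k)-F(k-1)|\le C\vartheta(k),\qquad
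k^2|F(k)-2F(k-1)+F(k-2)|\le C\vartheta(k),
\end{equation}
for $k\ge1$ and $k\ge2$ respectively. Let $f_l$ and $f_{ll'}$ be the values of
$f$ after deleting family $l$, or families $l$ and $l'$. By exchangeability it
suffices to show that
\[
\sum_l|f-f_l|+\sum_{l\ne l'}|f-f_l-f_{l'}+f_{ll'}|\le C\pi .
\]
Mark two longest-lived families, and two with the largest contributions $W_l$
to $B^+$; at most four are marked. Let $W$ be the sum of $W_l$ over the
unmarked families, and put $\zeta_l=W_l/(B^-+W)$ for these, so that
$\sum\zeta_l\le\pi$. After deleting any two families we still have
$B\ge B^-+W$. Deleting an unmarked family, alone or after one other family,
leaves $\Lambda$ unchanged and so alters only $\vc\beta$. Hence a term with an
unmarked index $l$ is at most $C\zeta_l$, and a term with two unmarked indices
is at most $C\zeta_l\zeta_{l'}$. Boundedly many terms have only marked
indices, and each is at most $C\pi$. This proves \eqref{diff}.

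Since $\Lambda$ is a maximum over families and $B^+$ is a sum, $\vartheta$ is
non-decreasing and subadditive. Thus
$\vartheta(k)\le\lceil k/k'\rceil\vartheta(k')$ for $k,k'\ge1$, and
$\vartheta(k)/k\le C\vartheta(k_0)/a_r$ for $k\ge k_0/2$. Take
$d=F(k_0+1)-F(k_0)$. Summing \eqref{diff} gives the assertions for
$k\ge k_0/2$, with $\vartheta(k_0)$ in place of $\bar\pi_r$. For $k<k_0/2$
they follow from $|F(k)-F(k_0)|\le C\vartheta(k_0)$. Finally, the
Paley--Zygmund inequality gives $\pr(k_r>a_rm_r/2\mid\mathcal G_r)\ge c$, so
$\vartheta(k_0)\le C\,\E\{\vartheta(k_r)\mid\mathcal G_r\}\le C\bar\pi_r$.
\end{proof}

\subsection*{The characteristic function}

Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Define
\[
w=w_K=\{\chi(n/K)-\chi(2n/K)\}\,\chi(\rho/\delta),\qquad
\delta_K=\delta\{\log(3K)\}^{-A}.
\]
As a function of the totals, $w$ is non-negative, has size one, and vanishes
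unless $K/2\le n\le2K$. We assume that it is not identically zero. On its
support,
\begin{equation}\label{supp}
K^{-1/2}\le C\delta_K,\qquad K^{1/2}n^*/B\le C\delta_K .
\end{equation}

\begin{lemma}\label{cf}
For $|t|\le2\log(3K)$ we have
$\E\{w(e^{\ii tT}-e^{-t^2/2})\}\lesssim|t|\delta_K$.
\end{lemma}

\begin{proof}
Write $\vc u^\top\vc\psi_r=x_r(\eps_r^2-1)+y_r\eps_r$, where
$x_r=\vc u^\top\vc\gamma_r/2$ and $y_r=u_2b_ra_r^{1/2}$, and let
$s_r^2=\vc u^\top\V_r\vc u$. For the actual totals on $E_K$ we have
$\sum s_r^2=1$. Let $\mathfrak e$ be a bounded smooth function with bounded
derivatives that equals $e^{-x}$ for $x\ge0$. Telescoping
$\exp\{\ii t\vc u^\top\vc S_{\le r}-t^2(1-\vc u^\top\V_{\le r}\vc u)/2\}$
gives
\[
w(e^{\ii tT}-e^{-t^2/2})=\sum_{r\ \mathrm{early}}\Gamma_r(\eps_r;q),
\]
where
\begin{align*}
\Gamma_r(\eps;q)&=G_r\big[e^{\ii t\{x_r(\eps^2-1)+y_r\eps\}}
-e^{-t^2s_r^2/2}\big],\\
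G_r&=w\,e^{\ii t\vc u^\top\vc S_{<r}}\,
\mathfrak e\{t^2(1-\vc u^\top\V_{\le r}\vc u)/2\}.
\end{align*}
Given $\mathcal F_{r-1}$, these are known functions of $\eps$ and $q$, and
they depend on $q$ only through $w$ and $\vc u$.

For early $r=(i,j)$ put
\[
L_r=1+\frac{|S_{<r,1}|}{K^{1/2}}+\frac{|S_{<r,2}|}{B_{\le r}^{1/2}}\le CL,
\qquad
\bar y_r=a_r^{1/2}\min\Big(\frac{K^{1/2}}{K+B_{\le r}},\frac{\delta_K}j\Big).
\]
Both are predictable, and comparison with $\int_0^\infty K(K+x)^{-2}dx$ shows
that
\begin{equation}\label{y}
\sum_r\bar y_r^2\le1,\qquad\sum_r\bar y_r\le(2K)^{1/2},\qquad
\bar y_ra_r^{-1/2}\le K^{-1/2}.
\end{equation}
By \eqref{u} and \eqref{supp}, on the part of $\mathcal R_r$ in the support of
$w$, the functions $x_r$, $y_r$, $s_r^2$, $\vc u^\top\vc S_{<r}$ and
$\vc u^\top\V_{\le r}\vc u$ have sizes $K^{-1/2}$, $\bar y_r$,
$K^{-1}+\bar y_r^2$, $L_r$ and $1$. So $G_r$ has size $\lesssim L_r^2$ on
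$\mathcal R_r$. Decompose
\[
\Gamma_r(\eps;q)=\ii tG_rx_r(\eps^2-1)+\Gamma_r^{(1)}(\eps;q).
\]
On $\mathcal R_r$, the coefficient $tG_rx_r$ has size
$\lesssim|t|L_r^2K^{-1/2}$, and $\Gamma_r^{(1)}(\eps;\cdot)$ has size
$\lesssim|t|L_r^2(1+\eps^4)(K^{-1}+\bar y_r)$.

\emph{Step 1.} In the $r$th term, replace $q$ by the reduced totals. This
moves $\vc\eta$ by at most $CH_i\le CL$. By \eqref{y}, the expected total
change is
\[
\lesssim|t|\,\E\Big\{L^7K^{-1}\sum_r(K^{-1/2}+\bar y_r)\Big\}
\lesssim|t|K^{-1/2}.
\]

\emph{Step 2.} Given $\mathcal G_r$ and $k_r=k$, the reduced totals have the
law of $q(k)$. Replace them by a copy of $q(k_0)$ that is independent of $k_r$
given $\mathcal G_r$. We have
\[
\E\{(\eps_r^2-1)(k_r-k_0)\mid\mathcal G_r\}=\sigma_r\kappa_{3,r},\qquad
|k_r-k_0|\le Ca_r^{1/2}(1+|\eps_r|).
\]
The second inequality of Lemma~\ref{fam} therefore shows that the conditional
mean of $\ii tG_rx_r(\eps_r^2-1)$ changes by
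$\lesssim|t|L_r^2\bar\pi_rK^{-1/2}a_r^{-1}$. The first inequality, applied for
each fixed $\eps$, shows that the conditional mean of $\Gamma_r^{(1)}$ changes
by $\lesssim|t|L_r^2\bar\pi_r(K^{-1}+\bar y_r)a_r^{-1/2}$. The factors
multiplying $\bar\pi_r$ are $\mathcal G_r$-measurable, so on taking
expectations we may replace $\bar\pi_r$ by $\pi_i$. Over the early transitions
of trajectory $i$,
\[
\sum_j\Big(\frac1{K^{1/2}a_r}+\frac{K^{-1}+\bar y_r}{a_r^{1/2}}\Big)
\le\frac{H_i+(2H_i)^{1/2}}{K^{1/2}}+\delta_K\sum_{j\le2K}\frac1j
\lesssim L\delta_K .
\]
By \eqref{pi}, the expected sum changes by
$\lesssim|t|\delta_K\E L^3\lesssim|t|\delta_K$.

\emph{Step 3.} The totals in the $r$th term are now conditionally independent
of $\eps_r$. For real $x,y$ and $X=x(\eps_r^2-1)+y\eps_r$, let
$\varphi(x,y)=\E e^{\ii X}-e^{-\E X^2/2}$, the expectations being conditional
on $a_r$. This function has uniformly bounded third derivatives, and it
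vanishes at the origin together with its first two derivatives. Hence
$|\varphi(x,y)-\varphi(0,y)|\le C|x|(x^2+y^2)$. Since $\eps_r$ is a
standardised sum of $a_r$ independent copies of one variable,
$|\varphi(0,y)|\le C|y|^3a_r^{-1/2}$. As $|G_r|\le C$, the remaining expected
sum is at most
\[
C|t|^3\,\E\sum_r\big(K^{-3/2}+K^{-1/2}\bar y_r^2+\bar y_r^3a_r^{-1/2}\big)
\lesssim|t|K^{-1/2},
\]
by \eqref{y}. The three steps and \eqref{supp} prove the lemma.
\end{proof}

\subsection*{Smoothing}

\begin{lemma}\label{sm}
There is a mixture $\Psi$ of normal distribution functions, with variances at
least $c$ and total weight at most one, such that
\[
\sup_x|\E\{w\one(T\le x)\}-\Psi(x)|
+\sup_x|\E\{w\one(\hat T\le x)\}-\Psi(x)|\lesssim K^{-1/2}.
\]
\end{lemma}

\begin{proof}
Group the transitions of each trajectory into consecutive pairs $(r,r+1)$,
with successive counts $(a,k,k')$. If $N_i$ is odd, the last ``pair'' is a
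single transition, and everything below involving $k'$ or $r+1$ is omitted for
it. Call a pair \emph{free} if $a\ge1$ and
\[
0<k-am_r\le4a^{1/2},\qquad0<k'-am_rm_{r+1}\le a^{1/2}.
\]
The first condition defines a window $\mathcal W$ of at least four consecutive
positive integers, with $|\mathcal W|\asymp a^{1/2}$. For such counts
$p_k(\tau_r;a)\asymp p_{k'}(\tau_{r+1};k)\asymp a^{-1/2}$, by \eqref{llt} for
large $a$ and by positivity and continuity for bounded $a$. So a pair with
$a\ge1$ is free with probability at least $c$, given the past.

Let $\mathcal H$ record which pairs are free, and all counts except the middle
counts $k$ of free pairs. By the Markov property these middle counts are
independent given $\mathcal H$, and each has point probabilities
$\asymp1/|\mathcal W|$ on its window. The variables $n$, $n^*$ and $\I^\circ$
are $\mathcal H$-measurable. Let $\tilde q=\E(q\mid\mathcal H)$, and let
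tildes denote evaluation at $\tilde q$. On $E_K$ we have
$\tilde q\in\mathcal D$, by convexity. A middle count moves $\vc\eta$ by at
most $C$ and $\vc\beta$ by at most $Ca^{1/2}$, so Hoeffding's inequality gives
$\vc\eta-\tilde{\vc\eta}\lesssim K^{1/2}$ and
$\vc\beta-\tilde{\vc\beta}\lesssim\tilde B^{1/2}$ whp. By \eqref{u} and
Lemmas~\ref{mom} and~\ref{lin}, whp
\begin{equation}\label{freeze}
|w-\tilde w|+|T-\tilde{\vc u}^\top\vc S|+|\hat T-\tilde{\vc u}^\top\vc S|
\lesssim K^{-1/2}.
\end{equation}

We next find many free pairs that contribute to the conditional variance of
$\tilde{\vc u}^\top\vc S$. The first row of $\I\vc u=\vc v/\se$ gives
$\sum_r\tilde x_r=\xi/\widetilde{\se}\ge cK^{1/2}$ on $E_K$, while
$|\tilde x_r|\le CK^{-1/2}$. So for some $c_1>0$, at least $cK$ active
transitions have $\tilde x_r\ge2c_1K^{-1/2}$. Now $\tilde x_r$ is affine in
$g_r$, with slope $\tilde u_2/2=O(K^{-1/2})$. Divide the range of the $g_r$
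into a fixed number of deterministic intervals, so short that $\tilde x_r$
varies by at most $c_1K^{-1/2}$ on each. For one of them,
$\tilde x_r\ge c_1K^{-1/2}$ whenever $g_r$ lies in it, and at least $cK$ pairs
with $a\ge1$ contain such a transition. Apply Azuma's inequality, for each
interval, to the successive pairs with $a\ge1$ that meet it. It follows that
whp at least $2c_2K$ of the pairs just found are free, for some $c_2>0$. At
most $c_2K$ of them have $a>\tilde B/(c_2K)$. Discard those, and call the rest
\emph{selected}. The selection is $\mathcal H$-measurable.

A selected pair contributes to $\tilde{\vc u}^\top\vc S$ the amount
\[
f(k)=\tilde x_r\frac{(k-am_r)^2}{a\sigma_r^2}
+\tilde x_{r+1}\frac{k'^2}{k\sigma_{r+1}^2}
+\text{an affine function of }k .
\]
Its residuals are bounded, so
$|f|\le C(K^{-1/2}+|\tilde u_2|a^{1/2})\le CK^{-1/2}$ on $\mathcal W$. We
claim that its conditional variance is at least $c/K$. Let $C_1$ be a large
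constant.

If $\tilde B\ge C_1K$, then $|\tilde u_2|\le CC_1^{-1}K^{-1/2}$, so
$\tilde x_s\ge c_1K^{-1/2}$ for every $s$, and $f''\ge cK^{-1/2}/a$. With
$h=\lfloor|\mathcal W|/3\rfloor$, the window contains $h$ disjoint triples
$(k,k+h,k+2h)$, and on each $f(k)-2f(k+h)+f(k+2h)\ge cK^{-1/2}$. This proves
the claim in this case. If $\tilde B<C_1K$, then $a$ is bounded and there are
finitely many possible windows. The functions $1,k,k^2,1/k$ are linearly
independent on each, and $k'\ge1$. The variance is therefore at least
$c(\tilde x_r^2+\tilde x_{r+1}^2)\ge c/K$.

Now condition on everything except the middle counts of the selected pairs. On
the $\mathcal H$-measurable event $\mathcal O\subset E_K$ that at least $c_2K$
pairs can be selected, $\tilde{\vc u}^\top\vc S$ is a constant plus a sum of
independent terms bounded by $CK^{-1/2}$. Let $X$ be its conditional mean and
$s^2\ge c$ its conditional variance. By the classical Berry--Esseen theorem
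\cite[Chapter~V]{petrov}, its conditional distribution function is within
$CK^{-1/2}$ of $\Phi\{(x-X)/s\}$. Put
$\Psi(x)=\E[\tilde w\one_{\mathcal O}\Phi\{(x-X)/s\}]$. Since $\Psi$ is
$C$-Lipschitz and $w=\tilde w=0$ outside $E_K$, the lemma follows from
\eqref{freeze}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\varkappa$ have Fourier transform $\chi\{|t|/\log(3K)\}$. By scaling, its
$L^1$ norm does not depend on $K$. Put
\[
\Psi_1(x)=\E\{w\one(T\le x)\}-\Phi(x)\E w,\qquad
\Psi_2(x)=\Psi(x)-\Phi(x)\E w .
\]
Fourier inversion and Lemma~\ref{cf} give
\[
\|\Psi_1*\varkappa\|_\infty\le\int_{|t|\le2\log(3K)}
\frac{|\E\{w(e^{\ii tT}-e^{-t^2/2})\}|}{|t|}\,dt\lesssim\delta_K .
\]
The normal components of $\Psi_2$ have variances at least $c$, so
\[
\|\Psi_2-\Psi_2*\varkappa\|_\infty
\le C\int_{\log(3K)}^\infty e^{-ct^2}dt\le C/K .
\]
Also $\|\Psi_1-\Psi_2\|_\infty\lesssim K^{-1/2}$, by Lemma~\ref{sm}. Hence
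$\|\Psi_2\|_\infty\lesssim\delta_K$, and Lemma~\ref{sm} gives
\[
\sup_x\big|\E[w_K\{\one(\hat T\le x)-\Phi(x)\}]\big|
\le C\delta\{\log(3K)\}^{A_0-A}.
\]
This also holds if $w_K\equiv0$. Take $A=A_0+2$ and sum over $K=1,2,4,\dots$.
Since $\sum_Kw_K=\chi(\rho/\delta)$,
\[
\sup_x\big|\E[\chi(\rho/\delta)\{\one(\hat T\le x)-\Phi(x)\}]\big|\le C\delta .
\]
Now \eqref{cond} follows from
$|\one_{\mathcal A}-\chi(\rho/\delta)|\le\one(\mathcal A,\rho>\delta)
+\one(\mathcal A^c,\rho<2\delta)$, and the first assertion is the case where
$\mathcal A$ is the whole sample space. Summing the exceptional probabilities
in Lemma~\ref{lin} over dyadic $K\ge K_0$ gives \eqref{rates}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bal}]
We show that $n^*\lesssim B/K$ whp. Summing over dyadic $K\ge K_0$ then gives
\begin{equation}\label{rhob}
\pr\{n\ge K_0,\ \rho>C(\log K_0)^{A'}K_0^{-1/2}\}\le C/K_0,
\end{equation}
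and Theorem~\ref{main} applies.

Work on $E_K$ with $L\lesssim1$. If $B\ge K^2$, then $n^*\le2K\le2B/K$.
Otherwise every $a_r$ is at most $K^2$, so $|\omega|n^*\le L$ by
Lemma~\ref{mom}. Since $B\ge K/2$, this settles case (b).

In case (a), first consider a deterministic integer $1\le s\le\min_iN_i$ with
$|\omega|s\le1+\Omega$. By \eqref{surv}, $1-\alpha(t)\asymp1/(1+t)$ for
$t\le s\tau_+$, so $\pr(n_i\ge j)\asymp\min\{1,Z_i(0)/j\}$ for $1\le j\le s$.
Put
\[
X_s=\sum_i\min(n_i,s)/s,\qquad Y_s=\#\{i:n_i\ge s\}.
\]
Summing $\pr(n_i\ge j)\le C(s/j)\pr(n_i\ge s)$ over $j\le s$ gives
$\E X_s\lesssim\E Y_s$. Both variables are sums of independent terms in
$[0,1]$. By Chernoff's inequality, whp $X_s\le2\E X_s+C\log(3K)$ and
$\E Y_s\le2Y_s+C\log(3K)$ for all such $s$, and then $X_s\lesssim1+Y_s$.

Now take $s=\lceil n^*/(D_0L)\rceil$. It is one of these values, by (a) and
$|\omega|n^*\le L$, and it satisfies $n^*\lesssim s\le n^*$. In particular
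$Y_s\ge1$. The Cauchy--Schwarz inequality gives $n_i^2\le B_iH_i$, so
\[
n\le sX_s+\sum_{i:\,n_i\ge s}n_i\lesssim\sum_{i:\,n_i\ge s}n_i
\le\frac1s\sum_in_i^2\le\frac{LB}s\lesssim\frac B{n^*}.
\]
As $n\ge K/2$, this is the required bound.
\end{proof}

\end{document}
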